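# THE LIMITS OF DUALIZATION FOR CLARKE SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two locally Lipschitz functions that are partial conjugates of each other, we ask which Clarke subgradient sets can occur at corresponding points. A new relation is found: the Minkowski averages of their fibers at the reference point must intersect. Together with the known relations it is complete, up to an arbitrarily small thickening of the sets, and exactly when the unconjugated variable is scalar. This assumes that each partial subgradient set in the conjugated variable is a polytope or has the reference point in its relative interior. When one of these partial sets is a singleton, an exact characterization by martingales holds in all dimensions without that assumption. It determines the Clarke sets of a Hamiltonian for which the Hamiltonian condition always implies the Euler-Lagrange condition.

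**Keywords.** Clarke subgradients, partial conjugation, Euler-Lagrange condition, Hamiltonian condition, Minkowski averages, martingale selection.

## 1. Introduction

A nonsmooth variational problem has a Lagrangian and a Hamiltonian, and each supplies an adjoint condition through its Clarke subgradients. The two functions carry the same information, yet the two conditions may disagree. Rockafellar [1] traced the disagreement to a finite-dimensional question about partial conjugation. He proved a general inclusion in one direction, and an equivalence for functions with a certain composite structure. Our concern is how much of that equivalence survives when no structure is assumed.

By a *Lipschitz pair* we mean finite, locally Lipschitz functions $f$ and $g$ on $\mathbb R^n\times\mathbb R^m$ with

$$g(x,y)=\sup_w\{\langle y,w\rangle-f(x,w)\},\qquad f(x,w)=\sup_y\{\langle y,w\rangle-g(x,y)\}.\tag{1.1}$$

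We write $\partial$ for basic (limiting) subgradients and $\overline\partial=\operatorname{con}\partial$ for Clarke subgradients [2]. The symbols $\partial_w$ and $\partial_y$ refer to convex analysis [3]. The strongest general relation known for such pairs appeared after [1].

**Theorem 1.1** (Rockafellar [4])**.** *For a Lipschitz pair and any $x,w,y$,*

$$\operatorname{con}\{z\mid (z,y)\in\partial f(x,w)\}=\operatorname{con}\{z\mid(-z,w)\in\partial g(x,y)\}.$$

The hypotheses in [4] are weaker than ours. Ioffe [5] and Bessis, Ledyaev and Vinter [6] further developed the passage from the Lagrangian to the Hamiltonian side. Examples separating the various adjoint conditions can be found in [7][8]. These works do not say whether other relations remain to be discovered.

To pose that question, fix $(\bar x,\bar w,\bar y)$ with $\bar y\in\partial_wf(\bar x,\bar w)$. Replacing $f$ by $f(\bar x+x,\bar w+w)-\langle\bar y,w\rangle-f(\bar x,\bar w)$, we assume throughout that this point is the origin and $f(0,0)=0$. Put

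$$\begin{gathered}C=\overline\partial f(0,0),\qquad D=\{(z,w)\mid(-z,w)\in\overline\partial g(0,0)\},\\ Z=\operatorname{con}\{z\mid(z,0)\in\partial f(0,0)\}.\end{gathered}\tag{1.2}$$

A triple $(C,D,Z)$ of nonempty, compact, convex sets is *realizable* if it arises in this way from a Lipschitz pair.

For $M\subset\mathbb R^n\times\mathbb R^m$, let $M_y=\{z\mid(z,y)\in M\}$ be the fiber over $y$. Let $Y$ and $W$ be the projections of $C$ and $D$ on $\mathbb R^m$. In control theory, $C_0$, $D_0$ and $Z$ are the sets of adjoint velocities allowed by Clarke's Euler-Lagrange condition, Clarke's Hamiltonian condition and the partially convexified condition. Theorem 1.1 and elementary convexity give two relations among these sets:

**(R1)** $Z\subset C_0\cap D_0$, and $\langle y,w\rangle\le0$ for all $y\in Y$, $w\in W$.

**(R2)** If $(z,0)$ lies in $\operatorname{cl}\operatorname{ext}C$ or in $\operatorname{cl}\operatorname{ext}D$, then $z\in Z$.

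Here "ext" denotes the set of extreme points. There is a third relation, of a different kind. An *average of $C$ at $y$* is a finite Minkowski sum

$$\sum_i\lambda_iC_{y_i}\quad\text{with}\quad y_i\in Y,\quad\lambda_i>0,\quad\sum_i\lambda_i=1,\quad\sum_i\lambda_iy_i=y.$$

It is a compact, convex subset of $C_y$, and it may be a single point even when $C_y$ is large. Averages of $D$ are defined likewise.

**(R3)** $P\cap Q\cap Z\ne\emptyset$ for every average $P$ of $C$ at $0$ and every average $Q$ of $D$ at $0$.

We prove (R3) in Section 3. Our main construction, in Section 4, shows that the list then ends, in the following sense. Suppose each of $Y$ and $W$ is a polytope or has $0$ in its relative interior. Then (R1)–(R3) hold if and only if every thickening of the triple in the $z$ variable is realizable. For $n=1$ no thickening is needed. When $Y$ or $W$ is $\{0\}$, as happens if $f$ is differentiable or strictly convex in $w$, we characterize realizability exactly, without thickening or any restriction on shape. Section 5 deduces the best possible estimate, direction by direction, of the Euler-Lagrange set in terms of the Hamiltonian set.

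Several tools are borrowed. Quadratic regularization is a familiar device in the dualization literature [4][5][6]. Averages of fibers underlie the fiber polytopes of Billera and Sturmfels [9]. The backward recursion for martingale selections comes from the theory of transaction costs, cf. Jouini and Kallal [10] and Rokhlin [11]. Enlarging the Clarke set of a single function by small oscillations is also well established, cf. Borwein, Moors and Wang [12]. Here the oscillations must preserve partial convexity and be controlled on both sides of (1.1) at once.

## 2. Subgradient Background

For a Lipschitz pair, let $\Gamma=\{(w,y)\mid y\in\partial_wf(0,w)\}$. Denote by $\mathcal Z(w,y)$ the common set in Theorem 1.1 at $x=0$, so that $Z=\mathcal Z(0,0)$. Introduce the envelope

$$e(x,s)=\min_w\{f(x,w)+\tfrac12|s-w|^2\}=\tfrac12|s|^2-\min_y\{g(x,y)+\tfrac12|s-y|^2\},\tag{2.1}$$

where the second equality is Moreau's theorem [3, Thm. 31.5]. The minimizer $w(x,s)$ is continuous in $(x,s)$, by strong convexity and the continuity of $f$. Hence $e$ is locally Lipschitz. For $(w,y)\in\Gamma$ one has $w(0,w+y)=w$.

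**Proposition 2.1.** *For every $(w,y)\in\Gamma$,*

$$\overline\partial e(0,w+y)=\mathcal Z(w,y)\times\{y\}.\tag{2.2}$$

*Thus $\mathcal Z$ has nonempty values and closed graph on $\Gamma$. Moreover $Y=\operatorname{argmin}g(0,\cdot)$ and $W=\operatorname{argmin}f(0,\cdot)$, both minima being $0$, and*

$$C=\operatorname{con}\bigcup_{y\in Y}\mathcal Z(0,y)\times\{y\},\qquad D=\operatorname{con}\bigcup_{w\in W}\mathcal Z(w,0)\times\{w\}.\tag{2.3}$$

**Proof.** If $(z,y)\in\overline\partial f(x,w)$, then $y\in\partial_wf(x,w)$. Indeed, this is true of gradients and is preserved by limits and convex combinations. The same applies to $g$ and $e$. In particular, every element of $\overline\partial e(0,w+y)$ has second component $\nabla_se(0,w+y)=y$.

The functions $e$ and $g+\frac12|y|^2$ form a Lipschitz pair, and the smooth summand only translates the basic subgradients of $g$. Theorem 1.1 for this pair therefore gives (2.2).

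Since $\mathcal Z$ is nonempty on $\Gamma$, the projections of $C$ and $D$ are exactly $\partial_wf(0,0)$ and $\partial_yg(0,0)$. By conjugacy these are the stated sets of minimizers. Formula (2.3) follows from $\overline\partial=\operatorname{con}\partial$. □

Replacing $f(x,\cdot)$ by $g(-x,\cdot)$ interchanges $C$ and $D$ and preserves $Z$. We use this symmetry freely.

For a nonempty, compact, convex set $S\subset\mathbb R^n$, write

$$\sigma_S(\xi)=\max_{z\in S}\langle z,\xi\rangle,\qquad\mu_S(\xi)=\min_{z\in S}\langle z,\xi\rangle.$$

A finite function $h$ *has slopes in $S$* if $h(\xi+\eta)-h(\xi)\le\sigma_S(\eta)$ for all $\xi,\eta$. Such a function is Lipschitz, and its gradients lie in $S$. Both $\sigma_S$ and $\mu_S$ have slopes in $S$, and the property passes to finite-valued suprema and infima. A convex combination of functions with slopes in sets $S_i$ has slopes in the same combination of the $S_i$.

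**Proposition 2.2.** *Let $P$ and $S$ be nonempty, compact and convex. If $h$ has slopes in $S$ and $h\ge\mu_P$, then $P\cap S\neq\emptyset$ and $h\ge\mu_{P\cap S}$.*

**Proof.** For all $\xi$ and $\eta$,

$$h(\xi)\ge\mu_P(\xi+\eta)-\sigma_S(\eta)=\min_{z\in P,\ z'\in S}\{\langle z,\xi\rangle+\langle z-z',\eta\rangle\}.$$

Maximize over $|\eta|\le R$. The minimax theorem gives $z\in P$ and $z'\in S$ with $\langle z,\xi\rangle+R|z-z'|\le h(\xi)$. Now let $R\to\infty$ and use compactness. □

We also need a smoothing operation that respects homogeneity. Fix a smooth, even probability density $\rho$ supported in the closed unit ball $\mathbb B$ of $\mathbb R^n$. For $0<\theta<1$ put

$$h^\theta(x)=\int h(x+\theta|x|u)\rho(u)\,du.$$

**Proposition 2.3.** *Let $h$ be Lipschitz and positively homogeneous. Then $h^\theta$ is positively homogeneous and is $\mathcal C^1$ away from $0$, with*

$$|\nabla h^\theta(x)|\le c_\theta\max_{|\xi|=1}|h(\xi)|\quad\text{for }x\ne0,\tag{2.4}$$

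*where $c_\theta$ does not depend on $h$. If $h$ has slopes in $S\subset R\mathbb B$, then $\nabla h^\theta(x)\in S+\theta R\mathbb B$. If $n=1$, then $h^\theta=h$.*

**Proof.** Write $h^\theta(x)$ as the integral of $h(x')$ against $(\theta|x|)^{-n}\rho((x'-x)/(\theta|x|))$ and differentiate this weight. This gives smoothness, and (2.4) for $|x|=1$. Homogeneity extends (2.4) to all $x\ne0$. Differentiating the original formula instead gives

$$\nabla h^\theta(x)=\int\Big[\nabla h+\theta\langle\nabla h,u\rangle\frac{x}{|x|}\Big]\rho(u)\,du,$$

with $\nabla h$ evaluated at $x+\theta|x|u$, and the inclusion follows. For $n=1$, the function $h$ is linear on the interval over which it is averaged. □

## 3. Relations Forced by Dualization

Theorem 1.1 compares $f$ and $g$ over one point of $\Gamma$ at a time. We now show that the sets $\mathcal Z$ over different points are tied together.

A *martingale* in a set $S$ will mean a finite rooted tree whose nodes are labeled by points of $S$. The children of each nonterminal node carry positive weights with sum $1$, and the label of that node is the weighted mean of their labels. A martingale in $Y$ *lifts to* $M\subset\mathbb R^n\times Y$ if each label $y$ can be completed to some $(z,y)\in M$ so that the result is a martingale with the same weights.

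Suppose $M$ is compact with convex fibers. For a martingale $\tau$ with root label $y$, let $S_\tau$ be the set of root values $z$ of its lifts. If $\tau$ has only one node, then $S_\tau=M_y$. Otherwise

$$S_\tau=M_y\cap\sum_i\lambda_iS_{\tau_i},\tag{3.1}$$

where the $\tau_i$ are the subtrees at the children of the root and the $\lambda_i$ are their weights. In particular, $S_\tau$ is compact and convex.

**Theorem 3.1.** *Every realizable triple satisfies (R1), (R2) and (R3). For any pair realizing it, the set*

$$M=\{(z,y)\mid y\in Y,\ z\in\mathcal Z(0,y)\}$$

*is a compact subset of $C$ with convex fibers and $M_0=Z$, and every martingale in $Y$ lifts to $M$. The corresponding statement holds for $D$ and $W$.*

**Proof.** The inclusion in (R1) and the elementary properties of $M$ come from Proposition 2.1. The inequality in (R1) is the monotonicity of $\Gamma$, applied to $(0,y)$ and $(w,0)$. The extreme points of $C$ lie in the compact set $\partial f(0,0)$. This gives (R2) for $C$, and symmetry gives it for $D$.

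For $s\in Y\cup W$ and $\nu=1,2,\dots$, consider

$$\kappa_\nu(\xi,s)=\nu\,[e(\xi/\nu,s)-e(0,s)].$$

On $W$ we have $e(0,s)=0$, so the first formula in (2.1) shows that $\kappa_\nu(\xi,\cdot)$ is convex on $W$. On $Y$ we have $e(0,s)=\frac12|s|^2$, so the second formula shows that $\kappa_\nu(\xi,\cdot)$ is concave on $Y$.

The sequence $\kappa_\nu$ is pointwise bounded. By Tychonoff's theorem it has a cluster point $\kappa$ for pointwise convergence. Then $\kappa(\xi,\cdot)$ is convex on $W$ and concave on $Y$, and $\kappa(0,\cdot)=0$. Lebourg's mean value theorem [2, Thm. 2.3.7], the upper semicontinuity of $\overline\partial e$ and (2.2) show that

$$\kappa(\cdot,y)\text{ has slopes in }\mathcal Z(0,y),\qquad\kappa(\cdot,w)\text{ has slopes in }\mathcal Z(w,0)\tag{3.2}$$

for $y\in Y$ and $w\in W$. In particular, $\kappa(\cdot,y)\ge\mu_{M_y}\ge\mu_{C_y}$ and $\kappa(\cdot,w)\le\sigma_{D_w}$.

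Let $P$ and $Q$ be as in (R3). Concavity on $Y$ and convexity on $W$ give

$$\mu_P\le\kappa(\cdot,0)\le\sigma_Q.$$

By Proposition 2.2, the set $P\cap Z$ is nonempty and $\mu_{P\cap Z}\le\sigma_Q$. Thus $P\cap Z$ cannot be strictly separated from $Q$, which proves (R3).

Finally, we claim that $S_\tau\ne\emptyset$ and $\mu_{S_\tau}\le\kappa(\cdot,y)$ for every martingale $\tau$ in $Y$ with root label $y$. This has been shown for trees with one node. If it holds for the subtrees $\tau_i$, then $P=\sum_i\lambda_iS_{\tau_i}$ satisfies $\mu_P\le\kappa(\cdot,y)$ by concavity. Proposition 2.2, with (3.1) and (3.2), gives the claim for $\tau$. □

**Example 3.2.** *Relation (R3) does not follow from (R1) and (R2).* Let $n=1$ and $m=2$, and let $\Pi\subset\mathbb R^2$ be the parallelogram with vertices $\pm(0,1)$ and $\pm(1,\frac12)$. Put

$$C=\{(z+c,(t,0))\mid(z,t)\in\Pi\},\qquad D=\{(z,(0,t))\mid(z,t)\in\Pi\}.$$

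Then $D_0=[-\frac23,\frac23]$ and $C_0=D_0+c$. Whenever $|c|\le\frac43$, conditions (R1) and (R2) hold with $Z=C_0\cap D_0$. But averaging the fibers over $t=\pm1$ gives $P=\{c\}$ and $Q=\{0\}$. No Lipschitz pair has these Clarke sets unless $c=0$.

## 4. Realization Theorems

Define the thickened sets

$$C^\varepsilon=C+(\varepsilon\mathbb B\times\{0\}),\qquad D^\varepsilon=D+(\varepsilon\mathbb B\times\{0\}),\qquad Z^\varepsilon=Z+\varepsilon\mathbb B.$$

Thickening leaves $Y$ and $W$ unchanged.

**Theorem 4.1.** *Let $C,D\subset\mathbb R^n\times\mathbb R^m$ and $Z\subset\mathbb R^n$ be nonempty, compact and convex. Assume that each of $Y$ and $W$ is a polytope or has $0$ in its relative interior. Then (R1)–(R3) hold if and only if $(C^\varepsilon,D^\varepsilon,Z^\varepsilon)$ is realizable for every $\varepsilon>0$. If $n=1$, they hold if and only if $(C,D,Z)$ itself is realizable.*

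The proof rests on a lemma that builds Lipschitz pairs from saddle functions. For a triple satisfying (R1), let $X=(\{0\}\times Y)\cup(W\times\{0\})$. Define convex sets over $X$ by

$$\Omega(0,0)=Z,\qquad\Omega(0,y)=C_y\ \ (y\ne0),\qquad\Omega(v,0)=D_v\ \ (v\ne0).$$

A *kernel* is a continuous function $K(x,v,y)$ on $\mathbb R^n\times W\times Y$ that is convex in $v$, concave in $y$ and zero for $x=0$, and whose gradient $\nabla_xK$ exists and is jointly continuous and bounded where $x\ne0$.

**Lemma 4.2.** *Let $(C,D,Z)$ satisfy (R1) and (R2). Suppose there are kernels $K_1,K_2,\dots$, with a common bound on their gradients, such that every cluster point of $\nabla_xK_{i^\nu}(x^\nu,v^\nu,y^\nu)$ lies in $\Omega(v,y)$ whenever*

$$i^\nu\to\infty,\qquad x^\nu\ne0,\qquad(v^\nu,y^\nu)\to(v,y)\in X.$$

*Then $(C,D,Z)$ is realizable.*

**Proof.** *Step 1: a single kernel.* Take a nonnegative $\mathcal C^1$ function $\gamma$, supported in $[-1,1]$, whose integer translates sum to $1$. Let $q(r)=\sqrt{\log(3+1/r)}$. Put $K(0,v,y)=0$, and for $x\neq0$ put

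$$K(x,v,y)=\sum_{i\ge1}\gamma\big(q(|x|)-i\big)K_i(x,v,y)+\frac{|x|^2}{1+|x|^2}\big(|v|^2-|y|^2\big).\tag{4.1}$$

At most two terms of the sum are active, and their indices tend to infinity as $x\to0$. We have $K_i=O(|x|)$ uniformly, while $rq'(r)$ is bounded and tends to $0$ as $r\searrow0$. Hence $K$ is a kernel, and near $x=0$ its gradient is a convex combination of the active gradients plus $o(1)$. It has these two properties:

(a) For $x\ne0$, it is strictly convex in $v$ and strictly concave in $y$.

(b) If $0\ne x^\nu\to0$ and $(v^\nu,y^\nu)\to(v,y)\in X$, all cluster points of $\nabla_xK(x^\nu,v^\nu,y^\nu)$ lie in $\Omega(v,y)$.

*Step 2: a pair whose sets are no larger than required.* For any kernel satisfying (a) and (b), define

$$f(x,w)=\min_{v\in W}\max_{y\in Y}\big\{\langle y,w\rangle+\tfrac12|w-v|^2+K(x,v,y)\big\}.\tag{4.2}$$

The expression in braces is jointly convex in $(w,v)$, so $f$ is convex in $w$. It is Lipschitz in $x$, uniformly in $w$, and

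$$f(0,w)=\sigma_Y(w)+\tfrac12\operatorname{dist}(w,W)^2.$$

This function grows quadratically. The partial conjugate $g$ is therefore finite, and it too is uniformly Lipschitz in $x$. Thus $f,g$ is a Lipschitz pair. By (R1), $\sigma_Y$ is nonnegative and vanishes on $W$. Hence $\partial_wf(0,0)=Y$ and $\operatorname{argmin}f(0,\cdot)=W$.

For $x\ne0$ the saddle point $(v,y)$ in (4.2) is unique, and by compactness it depends continuously on $u=(x,w)$. Write $\Psi(u,v,y)$ for the expression in braces. If $(v',y')$ is the saddle point at $u'$, then

$$\Psi(u',v',y)-\Psi(u,v',y)\le f(u')-f(u)\le\Psi(u',v,y')-\Psi(u,v,y').$$

By the mean value theorem, $f$ is $\mathcal C^1$ where $x\ne0$, with

$$\nabla_xf(x,w)=\nabla_xK(x,v,y),\qquad\nabla_wf(x,w)=y+w-v.\tag{4.3}$$

The same comparison shows that $e$ is $\mathcal C^1$ there, with $\nabla e(x,s)=\nabla f(x,w(x,s))$. The gradient formula for $\overline\partial e$ allows us to ignore the null set $\{x=0\}$ [2, Thm. 2.5.1]. From (2.2) we get, for $(\hat w,\hat y)\in X$,

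$$\mathcal Z(\hat w,\hat y)=\operatorname{con}\big\{\lim\nabla_xf(x^\nu,w^\nu)\ \big|\ 0\ne x^\nu\to0,\ w^\nu\to\hat w,\ \nabla_wf(x^\nu,w^\nu)\to\hat y\big\}.\tag{4.4}$$

Along any such sequence, the saddle points $(v^\nu,y^\nu)$ converge to $(\hat w,\hat y)$. To see this, compare $v^\nu$ with the competitor $\hat w\in W$, obtaining

$$|w^\nu-v^\nu|^2\le|w^\nu-\hat w|^2+O(|x^\nu|).$$

Thus $v^\nu\to\hat w$, and then $y^\nu\to\hat y$ by (4.3). Property (b) now gives $\mathcal Z\subset\Omega$ on $X$. By (2.3) and (R1), the three sets realized by $f$ are contained in $C$, $D$ and $Z$ respectively.

*Step 3: filling out the sets.* Consider the compact set

$$\begin{aligned}T={}&\{(z,0,y)\mid(z,y)\in\operatorname{cl}\operatorname{ext}C\}\\&\cup\{(z,v,0)\mid(z,v)\in\operatorname{cl}\operatorname{ext}D\}\cup\{(z,0,0)\mid z\in Z\}.\end{aligned}$$

By (R2), every $(z,v,y)\in T$ has $z\in\Omega(v,y)$. Choose a sequence $(z_j,\hat w_j,\hat y_j)$ in $T$ that has every point of $T$ as a cluster point.

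Start with the kernel (4.1) and its function $f$. Choose $x_j\ne0$ with $|x_{j+1}|<|x_j|/4$. Let $w_j=w(x_j,\hat w_j+\hat y_j)$, and let $(v_j,y_j)$ be the saddle point at $(x_j,w_j)$. By Step 2 and the continuity of $w(x,s)$, we can take $x_j$ so small that both $(w_j,\nabla_wf(x_j,w_j))$ and $(v_j,y_j)$ are within $1/j$ of $(\hat w_j,\hat y_j)$. The vectors

$$\zeta_j=z_j-\nabla_xK(x_j,v_j,y_j)$$

form a bounded sequence.

Take $0<\delta_j\le\min\{1/j,|x_j|/4\}$ so that $\nabla_xK$ varies by at most $1/j$ on

$$U_j=\{(x,v,y)\in\mathbb R^n\times W\times Y\mid |x-x_j|\le\delta_j,\ |(v,y)-(v_j,y_j)|\le\delta_j\}.$$

The balls $|x-x_j|\le\delta_j$ are disjoint. Let $\beta_j(x)$ and $\chi_j(v,y)$ be smooth functions with values in $[0,1]$, supported in the two balls defining $U_j$ and equal to $1$ at their centers. Set

$$\psi_j(x)=\epsilon_j\,\beta_j(x)\tanh\big(\langle\zeta_j,x-x_j\rangle/\epsilon_j\big),\qquad\widetilde K=K+\sum_j\psi_j(x)\chi_j(v,y).$$

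Then $\psi_j(x_j)=0$, $\nabla\psi_j(x_j)=\zeta_j$ and $|\psi_j|\le\epsilon_j$. Choose $\epsilon_j\in(0,1/j)$ so small that $\nabla\psi_j$ stays within $1/j$ of the segment $[0,\zeta_j]$. Require also that the Hessian of $\psi_j\chi_j$ in $(v,y)$ have norm at most $|x|^2/(1+|x|^2)$. The last term of (4.1) then ensures that $\widetilde K$ is a kernel satisfying (a).

On $U_j$, the vector $\nabla_x\widetilde K$ is within $2/j$ of the segment joining $\nabla_xK$ to $z_j$. Outside these sets it equals $\nabla_xK$. Consider a sequence as in (b) that passes through sets $U_j$ with $j\to\infty$. Every cluster point $z$ of the corresponding $z_j$ has $(z,v,y)\in T$, and so lies in $\Omega(v,y)$. Since that set is convex, $\widetilde K$ satisfies (b).

Step 2 therefore applies to the function $\widetilde f$ generated by $\widetilde K$. The kernels $K$ and $\widetilde K$ agree when $x=x_j$, so they have the same saddle point at $(x_j,w_j)$. By (4.3),

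$$\nabla\widetilde f(x_j,w_j)=\big(z_j,\nabla_wf(x_j,w_j)\big).$$

Formula (4.4) for $\widetilde f$ shows that $z\in\widetilde{\mathcal Z}(v,y)$ for every $(z,v,y)\in T$. The sets realized by $\widetilde f$ thus contain $\operatorname{ext}C$, $\operatorname{ext}D$ and $Z$, and so they equal $C$, $D$ and $Z$. □

**Proof of Theorem 4.1.** Assume (R1)–(R3). In what follows, $P$ and $Q$ range over the averages of $C$ and $D$ at $0$. Define

$$k(\xi)=\sup_P\mu_{P\cap Z}(\xi).$$

The sets $P\cap Z$ are nonempty by (R3), so $k$ is finite, positively homogeneous and has slopes in $Z$. Since each $P\cap Z$ meets each $Q$,

$$\mu_P\le k\le\sigma_Q\quad\text{for all }P\text{ and }Q.\tag{4.5}$$

We extend $k$ concavely over $Y$. Let $a(\xi,y)=\mu_{C_y}(\xi)$ for $y\ne0$, let $a(\xi,0)=k(\xi)$, and take the concave envelope

$$A(\xi,y)=\sup\Big\{\sum_i\lambda_ia(\xi,y_i)\ \Big|\ y=\sum_i\lambda_iy_i\text{ is a convex combination in }Y\Big\}.$$

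The function $A(\cdot,y)$ is positively homogeneous, and it has slopes in $C_y$ because $C$ is convex. In a combination representing $y=0$, the nonzero $y_i$ have mean zero by themselves. Separating them from the others and using (4.5), we find that $A(\cdot,0)=k$.

For $0<t<1$, the set $tY$ is a neighborhood of $0$ relative to $Y$, and we claim that $A(\xi,\cdot)$ is continuous on it. If $0\in\operatorname{ri}Y$, this holds because $tY\subset\operatorname{ri}Y$. Suppose instead that $Y$ is a polytope. The function $y\mapsto\mu_{C_y}(\xi)$ is finite, convex and lower semicontinuous, hence continuous on $Y$ [3, Thm. 10.2]. Since $k\ge\mu_{C_0}$, the function $a(\xi,\cdot)$ is upper semicontinuous. So is its concave envelope, by Carathéodory's theorem and compactness. Another application of [3, Thm. 10.2] proves the claim.

Symmetrically, let $B(\xi,\cdot)$ be the convex envelope on $W$ of the function equal to $\sigma_{D_v}(\xi)$ for $v\ne0$ and to $k(\xi)$ for $v=0$. Then $B(\cdot,v)$ has slopes in $D_v$, we have $B(\cdot,0)=k$, and $B(\xi,\cdot)$ is continuous on each $tW$. The Lipschitz constants in $\xi$ are bounded, so the continuity of $A$ and $B$ is uniform over $|\xi|=1$.

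Let $R$ bound $|z|$ on $C\cup D$, and fix $\theta\in(0,1)$ with $\theta R\le\varepsilon$. With $t_i=i/(i+1)$, and smoothing in the first argument only, put

$$K_i(x,v,y)=A^\theta(x,t_iy)+B^\theta(x,t_iv)-k^\theta(x).$$

By Proposition 2.3 these are kernels with a common gradient bound, and

$$\big(\nabla_xA^\theta(x,y),y\big)\in C^\varepsilon,\qquad\big(\nabla_xB^\theta(x,v),v\big)\in D^\varepsilon,\qquad\nabla k^\theta(x)\in Z^\varepsilon.\tag{4.6}$$

By (2.4), the difference $\nabla_xB^\theta(x,t_iv)-\nabla k^\theta(x)$ tends to $0$ as $v\to0$, uniformly in $i$ and $x\ne0$. The same holds for $A$ as $y\to0$. Together with (4.6), this verifies the hypothesis on the kernels in Lemma 4.2 for the thickened triple.

That triple clearly satisfies (R1). It satisfies (R2) because an extreme point of a Minkowski sum is a sum of extreme points. It is therefore realizable. If $n=1$, smoothing changes nothing, so (4.6) holds with $\varepsilon=0$ and the original triple is realizable.

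Conversely, suppose every thickening is realizable. By Theorem 3.1 each satisfies (R1)–(R3). Its averages are the sets $P+\varepsilon\mathbb B$ and $Q+\varepsilon\mathbb B$, so (R1) and (R3) pass to the limit as $\varepsilon\searrow0$.

For (R2), suppose a linear function exposes a point $(z,y)$ of $C$. It exposes a face of $C^\varepsilon$ lying in $(z+\varepsilon\mathbb B)\times\{y\}$, and this face contains an extreme point of $C^\varepsilon$. Exposed points are dense among extreme points [3, Thm. 18.6]. Hence any $(z,0)\in\operatorname{cl}\operatorname{ext}C$ is within $\varepsilon$ of some $(z',0)\in\operatorname{cl}\operatorname{ext}C^\varepsilon$. This gives $\operatorname{dist}(z,Z)\le2\varepsilon$ for all $\varepsilon>0$. The argument for $D$ is the same. The converse for $n=1$ is Theorem 3.1. □

When one of the two partial subgradient sets is a singleton, the lifting property gives an exact answer. If $W=\{0\}$, then (R1) and (R2) force $D=Z\times\{0\}$, so the next theorem covers this entire case. The case $Y=\{0\}$ is symmetric.

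**Theorem 4.3.** *Let $C\subset\mathbb R^n\times\mathbb R^m$ and $Z\subset\mathbb R^n$ be any nonempty, compact, convex sets. The triple $(C,Z\times\{0\},Z)$ is realizable if and only if it satisfies (R1) and (R2) and there is a compact set $M\subset C$, with convex fibers and $M_0\subset Z$, to which every martingale in $Y$ lifts.*

**Proof.** Necessity is contained in Theorem 3.1. For sufficiency, use the nonempty sets $S_\tau$ of (3.1) to define

$$A(\xi,y)=\sup\{\mu_{S_\tau}(\xi)\mid\tau\text{ is a martingale in }Y\text{ with root label }y\}.$$

Then $A(\cdot,y)$ is positively homogeneous with slopes in $M_y$. If martingales $\tau_i$ are joined under a new root with weights $\lambda_i$, the resulting $\tau$ has $\mu_{S_\tau}\ge\sum_i\lambda_i\mu_{S_{\tau_i}}$ by (3.1). Hence $A(\xi,\cdot)$ is concave, and therefore continuous on $\operatorname{ri}Y$.

Fix $y^\circ\in\operatorname{ri}Y$, let $\theta_i=1/(i+1)$, and set

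$$K_i(x,0,y)=A^{\theta_i}\big(x,(1-\theta_i)y+\theta_iy^\circ\big).$$

By Proposition 2.3 these are kernels with a common gradient bound, and the distance from $(\nabla_xK_i(x,0,y),y)$ to $M$ tends to zero uniformly as $i\to\infty$. Since $M$ is closed, $M\subset C$ and $M_0\subset Z$, Lemma 4.2 applies. □

Neither qualification in Theorem 4.1 can be dropped. In both examples below, $Z=\{0\}$ and $D=\{(0,0)\}$.

**Example 4.4.** *For $n=m=2$ thickening can be necessary, even with $0\in\operatorname{int}Y$.* Let $t_j=2^{-j}$ and $\eta_j=t_j/20$ for $j=1,2,\dots,\infty$, where $t_\infty=0$. Over the two points of the unit circle with $y_2=\pm t_j$, place the segment

$$S_j^\pm=\{(\eta_j-(t_j\pm\eta_j)\zeta,\ \zeta)\mid|\zeta|\le1\}.$$

Let $C$ be the convex hull of this compact collection. Its fibers over those points are the given segments. All its extreme points have $|y|=1$, so (R2) holds.

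We claim that for each $\xi$ there is $p\in\mathbb R$ such that

$$\mu_{S_j^\pm}(\xi)=\eta_j\xi_1-|\xi_2-(t_j\pm\eta_j)\xi_1|\le\pm pt_j\quad\text{for all }j.\tag{4.7}$$

If $\xi_1\le0$, take $p=0$. Otherwise normalize to $\xi=(1,s)$. The left side is then at most $2\eta_j-|s-t_j|$, so $p=0$ works unless $|s-t_j|<2\eta_j$ for some $j$. In that case take $p=(s-t_j)/t_j$, for which $|p|<1/10$ and (4.7) holds at this $j$. For $i\ne j$ we have $|s-t_i|\ge\frac25t_i$, so $2\eta_i-|s-t_i|\le-|p|t_i$. This proves the claim.

By convexity, $\mu_{C_y}(\xi)\le py_2$ throughout $Y$. Every average of $C$ at $0$ therefore contains $0$, and (R1) and (R3) hold.

Now split $0$ equally into $(0,\pm t_j)$, and split each of these horizontally onto the circle. In any lift of this martingale to $C$, the intermediate values lie in $S_j^\pm$, with parameters $\zeta^\pm$. If the root value is $0$, then $\zeta^-=-\zeta^+$ and $\eta_j(1-\zeta^+)=0$. A set $M$ as in Theorem 4.3 would thus contain $((-t_j,1),(0,t_j))$ for every finite $j$. Closedness would give $(0,1)\in M_0\subset Z$, which is false. So the triple is not realizable.

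**Example 4.5.** *The assumption on $Y$ cannot be omitted, even for $n=1$.* Let $Y$ be the convex hull of the points $(\pm(1+t),t^2)$ for $0\le t\le1$. Let $C$ be the convex hull of $\{1\}\times Y$ and the two points $(0,(\pm1,0))$. Every average of $C$ at $0$ equals $[0,1]$, and the extreme points of $C$ have $|y_1|\ge1$. Hence (R1)–(R3) hold.

For $t>0$, however, $[1-\varepsilon,1+\varepsilon]$ is an average of $C^\varepsilon$ at $(0,t^2)$. If the thickened triple were realizable, Theorem 3.1 would make the fiber of $M$ over $(0,t^2)$ meet this interval. By closedness, $Z^\varepsilon=[-\varepsilon,\varepsilon]$ would meet it too. That is impossible for $\varepsilon<\frac12$.

We do not have an exact description of all realizable triples when neither $Y$ nor $W$ is a singleton, beyond what Theorem 4.1 provides.

## 5. Application to Optimal Control

Suppose a Lagrangian $L(t,\cdot,\cdot)$ and its Hamiltonian $H(t,\cdot,\cdot)$ form a Lipschitz pair for each $t$. For arcs $x$ and $p$, the three standard adjoint conditions are

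$$(\dot p,p)\in\overline\partial L(t,x,\dot x),\tag{5.1}$$

$$(-\dot p,\dot x)\in\overline\partial H(t,x,p),\tag{5.2}$$

$$\dot p\in\operatorname{con}\{z\mid(z,p)\in\partial L(t,x,\dot x)\}.\tag{5.3}$$

Each entails that $p$ is a subgradient of $L(t,x,\cdot)$ at $\dot x$. After normalization at $(x(t),\dot x(t),p(t))$, they read $\dot p\in C_0$, $\dot p\in D_0$ and $\dot p\in Z$.

Conversely, every realizable triple with $m=n$ occurs along a whole arc, with any prescribed adjoint velocity $z$. If $f$ realizes the triple, take

$$L(t,x,v)=f(x,v)+t\langle z,v\rangle,\qquad x(t)\equiv0,\qquad p(t)=tz.$$

Questions about implications among (5.1)–(5.3), for a given pair of arcs, are therefore questions about realizable triples.

In [1, Thm. 5.1], the equivalence of the Hamiltonian and Euler-Lagrange conditions is obtained from a composite representation of $L$. We can now determine how much follows from the Clarke set of $H$ alone. Let $D$ be any compact, convex set with $D_0\ne\emptyset$. For $w\in W$ define

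$$c(\xi,w)=\sup\{\mu_Q(\xi)\mid Q\text{ is an average of }D\text{ at }w\}.$$

This function is bounded and concave in $w$. Let $\bar c(\xi,\cdot)$ be its upper semicontinuous hull on $W$, and put

$$\ell_D(\xi)=\max\Big\{\bar c(\xi,0),\ \sup\{\langle z,\xi\rangle\mid(z,0)\in\operatorname{cl}\operatorname{ext}D\}\Big\},$$

with $\sup\emptyset=-\infty$.

**Theorem 5.1.** *Every Lipschitz pair having the given set $D$ satisfies*

$$\ell_D(\xi)\le\sigma_Z(\xi)\le\sigma_{C_0}(\xi)\quad\text{for all }\xi.\tag{5.4}$$

*For each $\xi$ there is such a pair for which both inequalities are equalities. Consequently, the inclusion $D_0\subset C_0$ holds for every Lipschitz pair having the set $D$ if and only if $\ell_D=\sigma_{D_0}$. In that case $D_0=Z$ for all these pairs, so that (5.2) is equivalent to (5.3).*

**Proof.** By the lifting assertion of Theorem 3.1, $\mathcal Z(w,0)$ meets every average of $D$ at $w$. Hence $c(\xi,w)\le\sigma_{\mathcal Z(w,0)}(\xi)$. Since $\mathcal Z(\cdot,0)$ has compact graph over $W$, we get $\bar c(\xi,0)\le\sigma_Z(\xi)$. With (R1) and (R2), this proves (5.4).

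Now fix $\xi$ and set

$$M=\{(z,w)\in D\mid\langle z,\xi\rangle\le\bar c(\xi,w)\},\qquad Z=\{z\in D_0\mid\langle z,\xi\rangle\le\ell_D(\xi)\}.$$

The set $M$ is compact and convex, and $M_0\subset Z$. Its fibers over $W$ are nonempty because $\bar c(\xi,w)\ge\mu_{D_w}(\xi)$. Any martingale in $W$ lifts to $M$: lift the terminal nodes arbitrarily and take averages. The triple $(Z\times\{0\},D,Z)$ also satisfies (R1) and (R2). By the symmetric form of Theorem 4.3, it is realizable. For this triple $\sigma_{C_0}(\xi)\le\ell_D(\xi)$, so equality holds in (5.4).

In particular $\ell_D\le\sigma_{D_0}$. If the inequality is strict at some $\xi$, the pair just constructed has $D_0\not\subset C_0$. Otherwise (5.4) gives $D_0\subset Z$ for every pair, and (R1) finishes the proof. □

The criterion is met, for instance, when each extreme point of $D$ is the only point in its fiber. Then $\{z\}$ is an average of $D$ at $0$ for every $z\in D_0$. Thus (5.2) implies (5.1) and (5.3) in this situation, without any regularity or composite structure.

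These conclusions use the whole of $D$. If only the three sets of adjoint velocities are retained, almost nothing restricts them.

**Theorem 5.2.** *Let $E$, $E'$ and $Z$ be nonempty, compact, convex subsets of $\mathbb R^n$. For $m\ge2$, there is a realizable triple $(C,D,Z)$ with $C_0=E$ and $D_0=E'$ if and only if $Z\subset E\cap E'$. For $m=1$, there is one if and only if, in addition, $Z=E$ or $Z=E'$.*

**Proof.** The inclusion is necessary by (R1). If $m=1$, then (R1) also makes $0$ an extreme point of $Y$ or of $W$. In the first case $C_0\times\{0\}$ is a face of $C$, so $C_0=Z$ by (R2). The second case is symmetric.

For the converse with $m\ge2$, take $Y$ and $W$ to be nondegenerate orthogonal segments centered at $0$. With $m=1$ and, say, $Z=E'$, take $Y=[-1,1]$ and $W=\{0\}$. In both cases $C=E\times Y$ and $D=E'\times W$ satisfy (R1) and (R2). Fix $z_0\in Z$ and apply Lemma 4.2 with $K_i(x,v,y)=\langle z_0,x\rangle$. □

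For a scalar state, then, the sets of adjoint velocities allowed by Clarke's two conditions are nested at each point. From dimension two on, they can be any two compact, convex sets that meet.
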